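# Rough Matérn Sample Paths Almost Surely Have a Finite Morse Graph in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a sample path of a Gaussian process, iterated as a map, has a finest Morse graph, and whether finitely many data points reveal it. We answer both questions affirmatively on $\mathbb R^d$, for every $d$, when the coordinates are independent Matérn processes of smoothness $\nu<1$ and the mean is locally Hölder with exponent greater than $\nu$. Almost surely, on every compact attracting block, the path has finitely many chain components, each is topologically transitive, and pseudo-orbits are shadowed at a Hölder rate. Consequently every sufficiently fine outer approximation yields the complete Morse graph once nearby nodes are merged. The resolution required depends on the path.

## 1 Introduction

Batko, Gameiro, Hung, Kalies, Mischaikow and Vieira [3] regard an unknown map as a sample path of a Gaussian process (GP). They enclose its graph in a union of boxes and compute a Morse graph that is valid with prescribed confidence. Any finite sublattice of attractors is visible at sufficiently fine resolution [10], but new Morse sets might keep appearing as data accumulate. We therefore ask: *does the sample path have a finest Morse graph, and does a finite computation reach it?*

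For typical continuous maps the answer is no. A small perturbation near a fixed point creates any number of disjoint attracting blocks, and these persist. Hence a Baire generic self-map of a cube has infinitely many attractors (see [2] for homeomorphisms). The classical source of finiteness is hyperbolicity [16], which is unavailable for nowhere differentiable maps. We show that roughness can take its place, under the following assumption.

**A.** The process $g\colon\mathbb R^d\to\mathbb R^d$ is Gaussian with independent coordinates. Each coordinate has a Matérn kernel of the same smoothness $\nu\in(0,1)$, that is, a spectral density proportional to $(\varrho^2+|\omega|^2)^{-\nu-d/2}$ for some $\varrho>0$. The mean $m$ is locally Hölder with exponent $\beta\in(\nu,1]$.

The case $\nu=1/2$ is the exponential kernel. A compact set $X$ is an *attracting block* if $g(X)\subset\operatorname{int}X$. A *$\delta$-pseudo-orbit* is a sequence with $|g(w_n)-w_{n+1}|\le\delta$. For chain components $M,M'$ we write $M'\le M$ if $\delta$-pseudo-orbits lead from $M$ to $M'$ for every $\delta>0$. We call this poset the *Morse graph of $g$*.

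**Theorem 1.1.** *Assume **A**. There is a deterministic $\theta>0$ such that, almost surely, the following hold for every compact attracting block $X$.*

1. *The map $g|_X$ has finitely many attractors and finitely many chain components.*
2. *For all sufficiently small $\delta$, every one-sided or two-sided $\delta$-pseudo-orbit $(w_n)$ in $X$ is shadowed by an orbit $(x_n)$ of $g$ in $\mathbb R^d$ with $|x_n-w_n|\le\delta^\theta$.*
3. *Each chain component is an isolated invariant set on which $g$ is topologically transitive. If $M'<M$, there is a connecting orbit from $M$ to $M'$.*

Now let $X$ be a finite union of cells that are regular closed sets with disjoint interiors. As in [3], a multivalued map $\mathcal F$ on cells is an *outer approximation* if $g(|\xi|)\subset\operatorname{int}|\mathcal F(\xi)|$ for every cell $\xi$. Its *Morse nodes* are its strongly connected components that contain an edge. Its *resolution* $\alpha$ is the largest diameter of the sets $|\xi|$ and $|\mathcal F(\xi)|$.

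**Theorem 1.2.** *Assume **A**. Almost surely, for every such attracting block $X$ there is $\alpha_0>0$ for which every outer approximation of resolution $\alpha<\alpha_0$ has the following properties.*

1. *Each chain component is the maximal invariant set of exactly one Morse node. Every other node has empty invariant set. Every node lies within $\alpha^\theta$ of a chain component.*
2. *Merge nodes whose distance is at most $1/\log(1/\alpha)$, and order the resulting groups by reachability under $\mathcal F$. The result is the Morse graph of $g|_X$.*

Thus the spurious recurrence discussed in [9] can eventually be removed by a rule that does not involve $g$.

The closest earlier results concern intervals. Mischaikow and Thieme [13] compute the probability that a *given* finite Morse tiling is valid for a conditioned Wiener process. Kloeckner and Mihalache [11] study deterministic rough interval maps and ask about the almost sure dynamics of a Brownian path. Compositions of *independent* Brownian motions are treated in [8]. Shadowing is known for almost every tent map [7] and for Baire generic continuous maps [12]. We know of no earlier finiteness or shadowing theorem for rough Gaussian paths, even when $d=1$. Our theorems do not bear on Palis' finiteness conjecture for smooth systems [14].

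It is classical that images under rough Gaussian fields have interior points [15]. A uniform version of this fact bounds the number of minimal attractors, but says nothing about nested attractors separated by thin invariant sets. To exclude these we must control orbits that stay near the boundary of a basin. Such an orbit may also return to its starting point and meet the same randomness again. The proof has three steps.

**Step 1.** Decompose $g$ into independent layers, following Bauerschmidt [4] (Section 2).

**Step 2.** Reduce both theorems to a covering property of small balls (Section 3).

**Step 3.** Show that an orbit violating this property is polynomially unlikely, and that its position can be read off from the local shape of $g$ along it (Sections 4 and 5). The second fact replaces a union bound over positions, which would be too costly for short cycles. We use the random sampling device of Clarkson and Shor [5].

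## 2 Multiscale Structure of the Gaussian Process

Throughout, $B(x,t)$ is a closed ball and $\kappa$ is a multi-index.

**Lemma 2.1.** *In law, $g=\tilde m+\sum_{n\ge n_0}g_n$, with independent summands. Here $\tilde m-m$ is smooth, and the* layers *$g_n$ are smooth centered stationary Gaussian fields with the following properties.*

- **(D1)** *Restrictions of $g_n$ to sets at mutual distances greater than $2^{1-n}$ are independent.*
- **(D2)** *For each $p$, the $C^p(B(0,4))$ norm of $2^{n\nu}g_n(2^{-n}\cdot)$ has a sub-Gaussian tail, uniformly in $n$.*
- **(D3)** *For each $p$ there is $\varsigma_p>0$ with the following property. If the points of a finite set $V$ are more than $6\cdot2^{-n}$ apart, then in law $g_n=g_n'+\sum_{v\in V}\Xi_v$, with independent centered Gaussian summands. The field $\Xi_v$ vanishes outside $B(v,3\cdot 2^{-n})$, and*
$$\Xi_v(v+2^{-n}u)=\varsigma_p2^{-n\nu}\sum_{|\kappa|\le p}\chi_{v,\kappa}u^\kappa\qquad(|u|\le1),$$
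*where the $\chi_{v,\kappa}$ are independent standard Gaussian vectors in $\mathbb R^d$ that determine $\Xi_v$.*

*Proof.* We treat one coordinate. Take a real even function $\varphi$ with $\varphi(0)=1$ and $\hat\varphi\in C_c^\infty(-1,1)$. Let $\Psi_t$ have Fourier transform $\varphi\big(\sqrt{\varrho^2t^2+|\omega|^2}\big)$. By finite propagation speed for the Klein–Gordon equation, $\Psi_t$ is supported in $B(0,1)$. For $t\le1$ these functions are bounded in every $C^p$, and $\int\Psi_t=\varphi(\varrho t)\ge1/2$ for $t\le2^{-n_0}$.

Since $\int_0^\infty t^{2\nu+d-1}\varphi(ts)^2dt$ is proportional to $s^{-2\nu-d}$, the centered coordinate has the law of
$$C\int_0^\infty\!\!\int_{\mathbb R^d}t^{\nu-(d+1)/2}\,\Psi_t\big((x-y)/t\big)\,W(dy,dt),$$
where $W$ is white noise. Let $g_n$ be the contribution of $2^{-n-1}<t\le2^{-n}$. The contribution of $t>2^{-n_0}$ has rapidly decreasing spectral density, so it is smooth.

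The rescaled layer has the form $\int_{1/2}^1\int K_s(u-y)\,W(dy,ds)$. The kernels $K_s$ are supported in $B(0,1)$, are bounded in every $C^p$, and have integrals bounded below. This gives (D1), and (D2) follows by Sobolev embedding.

Convolution with $K_s$ is triangular on polynomials of degree at most $p$. So there are polynomials $P_{\kappa,s}$ with bounded coefficients and $K_s*P_{\kappa,s}=u^\kappa$. In rescaled coordinates put $h_{v,\kappa}(y,s)=2P_{\kappa,s}(y-v)\mathbf 1_{|y-v|\le2}$. These functions are bounded in $L^2$, and have disjoint supports for different $v$. Hence $I-\varsigma_p^2\sum h_{v,\kappa}\otimes h_{v,\kappa}\ge0$ for a small $\varsigma_p$. We can therefore split off $\varsigma_p\sum\chi_{v,\kappa}h_{v,\kappa}$ from $W$ as an independent summand, which gives (D3). ∎

From now on we condition on $\tilde m$ and denote it by $m$. By Jensen's inequality, the expected supremum of $|g_n'|$ on a ball is at most that of $|g_n|$. So (D2) and (D3) with $p=1$ show that, for every sufficiently large $\Lambda$, there is $p_\Lambda>0$ with
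$$\mathbb P\Big(\sup_{|u|\le1}\big|2^{n\nu}g_n(v+2^{-n}u)-\Lambda u\big|\le\Lambda/4\Big)\ge p_\Lambda\quad\text{for all }n,v.\tag{1}$$
We also use the following consequence of Brouwer's theorem, for continuous $h$ and any $\Lambda>0$:
$$\sup_{|u|\le1}|h(u)-y-\Lambda u|\le\Lambda/2\quad\Longrightarrow\quad h(B(0,1))\supset B(y,\Lambda/2).\tag{2}$$

**Lemma 2.2.** *Almost surely, the following hold for every bounded set $\Omega$.*

*(a) For every $\kappa$ there is $C$ such that $\sup_\Omega|D^\kappa g_n|\le Cn2^{n(|\kappa|-\nu)}$ for all $n$.*

*(b) Let $l\ge0$ and $\epsilon>0$. For all sufficiently small $t$ and all $x\in\Omega$, the set $g^l(B(x,t))$ has diameter at most $t^{\nu^l(1-\epsilon)}$ and contains a ball of radius $t^{\nu^l(1+\epsilon)}$.*

*Proof.* Part (a) follows from (D2) and Borel–Cantelli, and implies the diameter bound. Since $\epsilon$ is arbitrary, it suffices to find the ball when $l=1$, $t$ is dyadic, and $x\in(t/4d)\mathbb Z^d$.

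Take $2^{-n}\asymp t^{1+\epsilon}$, and let $G$ be the sum of the layers $g_j$ with $2^{-j}\le t^{1+\epsilon/2}$. The ball $B(x,t)$ contains at least $C^{-1}t^{-d\epsilon/2}$ balls $B(v,2^{-n})$ on which the restrictions of $G$ are independent. On each of them, (D2) bounds the expected oscillation of $G-g_n$ by $C2^{-n\nu}$. By (1), for a large fixed $\Lambda$, the map $u\mapsto2^{n\nu}G(v+2^{-n}u)$ is within $3\Lambda/8$ of a translate of $\Lambda u$ with probability at least $p_\Lambda/2$.

By Borel–Cantelli, for all small $t$ and all lattice points $x\in\Omega$, this happens for some $v$. By (a), the oscillation of $g-G$ on $B(v,2^{-n})$ is $o(2^{-n\nu})$. Now apply (2). ∎

## 3 Conley Theory from a Covering Property

For an integer $q\ge2$ define
$$1+\eta=\nu^{-1/q},\qquad t_i=\exp\big(-(1+\eta)^i\big),\qquad\lambda_i=t_{i+1}/t_i=t_i^\eta .$$
We call $i$ the *level* of the scale $t_i$. Note that $t_{i-q}=t_i^\nu$, so one iterate of $g$ lowers the level by about $q$. The following proposition is proved in Section 5.

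**Proposition 3.1.** *There are deterministic integers $q,k$ such that, almost surely, every bounded set $X$ admits an integer $c_*$ with the following property. For all $c>c_*$ and $x\in X$ there is $1\le j\le k$ with*
$$g^k\big(B(g^j(x),t_{c-1})\big)\subset g^{k+j}\big(B(x,t_c)\big).\tag{3}$$

We use standard facts from Conley theory [1, 6]. The attractors of $g|_X$ form a distributive lattice, and they separate the chain components. Each chain component is compact, invariant, and chain transitive within itself. Each limit set of an orbit lies in one chain component.

*Proof of Theorem 1.1.* (1) Let $\mathcal A_0\subsetneq\dots\subsetneq\mathcal A_n$ be attractors in $X$, with basins $W_a\subset\mathbb R^d$. The basins are open and satisfy $g^{-1}(W_a)=W_a$. For $a\ge1$ the set $K_a=\mathcal A_a\setminus W_{a-1}$ is forward invariant. It is nonempty because a compact invariant subset of $W_{a-1}$ lies in $\mathcal A_{a-1}$.

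Take $x\in K_a$ and $c>c_*$ with $B(x,t_c)\subset W_a$. By (3), $B(g^j(x),t_{c-1})\subset W_a$ for some $j$. Repeating this gives $w_a\in K_a$ with $B(w_a,t_{c_*})\subset W_a$. For $b>a$ we have $w_b\notin W_a$, so the points $w_a$ are $t_{c_*}$-separated. Hence $n$ is bounded. A distributive lattice whose chains have bounded length is finite, and (1) follows.

(2) Put $\theta_0=\nu^{2k}/2$. By Lemma 2.2, $|g^j(x)-g^j(y)|\le|x-y|^{\theta_0}$ for $j\le2k$ and close points $x,y$ near $X$. So a $\delta$-pseudo-orbit $(w_n)_{n\ge0}$ satisfies $|g^j(w_n)-w_{n+j}|\le j\delta^{\theta_0}$ for $j\le2k$.

Let $c$ be the largest integer with $t_c\ge k\delta^{\theta_0}$. Since $2t_c\le t_{c-1}$, (3) gives times $0=n_0<n_1<\cdots$, with gaps at most $k$, such that the compact sets $C_a=g^k(B(w_{n_a},t_c))$ satisfy
$$C_{a+1}\subset g^{n_{a+1}-n_a}(C_a).$$
By compactness there is $x\in B(w_0,t_c)$ with $g^{k+n_a}(x)\in C_a$ for all $a$. Every $n\ge k$ equals $n_a+j$ with $k\le j<2k$, and then $g^n(x)\in g^j(B(w_{n_a},t_c))$. For $n<k$ we have $g^n(x)\in g^n(B(w_0,t_c))$. Hence $|g^n(x)-w_n|\le3t_c^{\theta_0}$ for all $n$.

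Since $t_c^{1+\eta}<k\delta^{\theta_0}$, the exponent $\theta=\theta_0^2/(2+2\eta)$ works. The two-sided case follows by a diagonal argument.

(3) Choose disjoint compact neighborhoods $U_M\subset X$ of the finitely many components. A full orbit in $U_M$ has both limit sets in $M$, and therefore lies in $M$. So $U_M$ isolates $M$.

Any two points of $M$ lie on a periodic $\delta$-pseudo-orbit in $M$. For small $\delta$ its shadowing orbit lies in $U_M$, hence in $M$. This proves transitivity. If $M'<M$, shadow a two-sided pseudo-orbit that lies in $M$ in the distant past and in $M'$ in the distant future. This gives a connecting orbit. ∎

*Proof of Theorem 1.2.* Choosing one point in each cell along a path of $\mathcal F$ gives an $\alpha$-pseudo-orbit. Hausdorff limits of periodic $\alpha$-pseudo-orbits, as $\alpha\to0$, are chain transitive. So for small $\alpha$ each periodic $\alpha$-pseudo-orbit lies close to a single component $M$. Its shadowing orbit then lies in $U_M$, hence in $M$. Thus every Morse node lies within $\alpha^\theta$ of a single component.

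Conversely, fix $\mathcal F$. The outer approximation condition shows that, for sufficiently small $\delta$, every sequence of cells containing the successive points of a $\delta$-pseudo-orbit is a path of $\mathcal F$. So all cells meeting $M$ belong to one node, and $M'\le M$ yields a path between the corresponding nodes. The node of $M$ lies in $U_M$, so its maximal invariant set is $M$. The remaining nodes contain no chain recurrent point, so their invariant sets are empty.

For small $\alpha$, the number $1/\log(1/\alpha)$ exceeds $\alpha^\theta$ and is much smaller than the distances between components. Hence merging produces exactly one group per component. A path from the group of $M$ to the group of $M'$ gives a pseudo-orbit from $M$ to $M'$, whose error tends to zero with $\alpha$. There are finitely many pairs of components, so for small $\alpha$ this forces $M'\le M$. ∎

## 4 Probabilistic Bounds on Images of Small Balls

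Fix $q$ with $\nu(1+\eta)<\beta$, fix $k$, and let $\epsilon>0$ be sufficiently small in terms of both. Constants in $O(\epsilon)$ do not depend on $\epsilon$. The threshold in "for large $i$" may depend on all parameters. Given a level $i$, write
$$s_l=t_{i+1-lq}=t_{i+1}^{\nu^l},\qquad\sigma_l=s_l^{1-4\epsilon}.$$
A *standard ball* of level $i$ has radius $t_i/2$ and center in $(t_i/4d)\mathbb Z^d$. Every point $x$ lies in a standard ball contained in $B(x,t_i)$.

The first lemma says that a point omitted by an image has few approximate preimages.

**Lemma 4.1.** *Almost surely, for every bounded $\Omega$ and all large $i$, the following holds. If $B\subset\Omega$ is a standard ball of level $i$, $0\le l<k$, and $y\notin g^{l+1}(B)$, then*
$$E=\{x\in g^l(B):|g(x)-y|\le s_{l+1}^{1-6\epsilon}\}$$
*can be covered by $s_l^{-18d\epsilon}$ balls of radius $\sqrt d\,s_l$.*

*Proof.* It suffices to take a fixed ball $\Omega$ and to consider those $B$ whose first $k$ images lie in $\Omega$. Put $s=s_l$, $U=g^l(B)$ and $\rho=s^{\nu(1+\epsilon)}$. Apply Lemma 2.2(b) to $B$ and to its sub-balls of radius $s_0$. For large $i$ we obtain two facts.

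- The sets $g^j(B)$ with $j<l$ have diameter at most $s$.
- For each $x\in U$, the set $g(U\cap B(x,s^{1-\epsilon}))$ contains a ball of radius $\rho$ within $s^{\nu(1-\epsilon)}$ of $g(x)$.

Choose $S=2^{-n}\asymp s^{1-8\epsilon}$. Split the points of $s\mathbb Z^d$ near $\Omega$ into $O(s^{-8d\epsilon})$ classes, each with spacing greater than $6S$. Fix $B$, $l$, a class, a grid cube $Q$ of diameter $\rho/2$ with center $y_Q$, and points $a_0,\dots,a_{l-1}\in s\mathbb Z^d$. With $Q$ and the $a_j$ near $\Omega$, there are polynomially many choices in $1/s$.

Delete from the class the $O(1)$ points within $4S$ of some $a_j$, and call the rest $V$. By (D3) with $p=0$, write $g=g'+\sum_{v\in V}\Xi_v$, where $\Xi_v=\varsigma_0S^\nu\chi_v$ on $B(v,S)$. Condition on $g'$ and put $U'=(g')^l(B)$. If $g^j(B)\subset B(a_j,S)$ for all $j<l$, then $U=U'$.

Call $v$ *eligible* if $g'(U'\cap B(v,S))$ contains a ball of radius $\rho$ centered within $s^{\nu(1-7\epsilon)}$ of $g'(v)$. Consider the events
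$$E_v=\{|g(v)-y_Q|\le s^{\nu(1-7\epsilon)},\ |\chi_v|\le\log(1/s)\},\qquad C_v=\{Q\subset g(U'\cap B(v,S))\}.$$
Both depend only on $\chi_v$. The first confines $\chi_v$ to a ball of radius $O(s^{\nu\epsilon})$. For eligible $v$, the second holds on a ball of radius comparable to $s^{9\nu\epsilon}$ at distance $O(s^{\nu\epsilon})$ from it. If $E_v$ is nonempty, the Gaussian density varies by a bounded factor over these two balls. Hence $\mathbb P(C_v)\ge\vartheta\,\mathbb P(E_v)$ with $\vartheta=s^{8d\epsilon}$, and
$$\mathbb E\prod_{v\text{ eligible}}(1+\vartheta\mathbf 1_{E_v})\mathbf 1_{C_v^c}\le1 .$$
So the probability that $s^{-9d\epsilon}$ eligible points satisfy $E_v$ while none satisfies $C_v$ is at most $\exp(-s^{-d\epsilon}/2)$. The probability that some $|\chi_v|$ exceeds $\log(1/s)$ is also smaller than every power of $s$.

Suppose the conclusion fails at a level where the estimates of Lemma 2.2 hold. Choose $Q\ni y$, and choose $a_j$ next to $g^j(B)$. More than $s^{-18d\epsilon}$ lattice points are nearest to a point of $E$, so some class contains at least $s^{-9d\epsilon}$ undeleted ones. These points are eligible and satisfy the first inequality in $E_v$. No $C_v$ occurs, because $y\notin g(U)$. A union bound and Borel–Cantelli complete the proof. ∎

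Next we approximate $g$ on small windows by models whose law is controlled independently of the window's position. Put
$$D_i=B(0,t_i^{1-2\epsilon}),\qquad T_i=t_i^{1-3\epsilon},\qquad I_i=\{n:T_{i+1}<2^{-n}\le T_i\},\qquad p=\lceil2/\epsilon\rceil .$$
Given $z,z'\in\mathbb R^d$, let $\Pi$ be $m(z)-z'$ plus the Taylor polynomial of degree $p$ at $u=0$ of $\sum_{2^{-n}>T_i}g_n(z+u)$. The *local model* is
$$\zeta_{i,z,z'}(u)=\Pi(u)+\sum_{n\in I_i}g_n(z+u),\qquad u\in D_i .$$
Write $\Pi(u)=T_i^\nu\sum a_\kappa(u/T_i)^\kappa$. The model is *admissible* if $|a_\kappa|\le\log^2T_i$ for all $\kappa$.

Let $\Pi^*$ be an independent polynomial of the same form, whose scalar coefficients are independent and uniform on $[-2\log^2T_i,\,2\log^2T_i]$. Let $\mu_i$ be the law of $\Pi^*+\sum_{n\in I_i}g_n$ on $D_i$.

**Lemma 4.2.** *(a) Almost surely, for bounded $\Omega$ and large $i$, the following holds. If $z\in\Omega$ and $|g(z)-z'|\le T_i^\nu$, then $\zeta_{i,z,z'}$ is admissible and*
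$$|g(z+u)-z'-\zeta_{i,z,z'}(u)|\le\sigma_1\qquad(u\in D_i).$$

*(b) Take finitely many deterministic triples $(i,z,z')$ with large $i$, such that points $z$ of the same level $i$ are more than $t_i^{1-4\epsilon}$ apart. The joint law of their models, restricted to the event that all are admissible, is at most the product of the measures $t_i^{-\epsilon}\mu_i$.*

*Proof.* (a) Since $\nu<1$, Lemma 2.2(a) gives $a_\kappa=O(\log(1/T_i))$ for $\kappa\ne0$. The same bound holds for $a_0$, because $\Pi(0)=g(z)-z'-\sum_{2^{-n}\le T_i}g_n(z)$. The errors due to the mean, the Taylor remainder and the omitted layers are, respectively,
$$O\big(t_i^{\beta(1-2\epsilon)}\big),\qquad O(t_i^2),\qquad O\big(T_{i+1}^\nu\log(1/T_{i+1})\big).$$
Each is $o(\sigma_1)$.

(b) Condition on the layers with $2^{-n}>T_i$. This fixes the models of lower levels and the polynomials of level $i$. By (D1) the models of level $i$ are then independent.

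Apply (D3) to the first layer in $I_i$. It shows that each coefficient of $\Pi$ is perturbed by an independent Gaussian whose variance is bounded above and below. The density $\phi$ of such a Gaussian satisfies $\phi(x)\le C\int_{-1}^1\phi(x+w)\,dw$. So for admissible $\Pi$, the conditional law of the model is at most a fixed power of $\log(1/T_i)$ times $\mu_i$. Now multiply over the levels. ∎

Let $B\subset D_i$ be a standard ball of level $i$. We say that $\zeta$ *secures* a point $y$ if $h(B)\supset B(y,2\sigma_1)$ for every continuous $h$ with $\sup_B|h-\zeta|\le\sigma_1$. A secured point lies in $\zeta(B)$.

**Lemma 4.3.** *There is $\gamma>0$, depending only on the covariance of $g$, such that for large $i$, every such $B$, and every finite $Y\subset\mathbb R^d$,*
$$\mu_i\big\{\operatorname{dist}(\zeta(B),Y)\le2\sigma_1\text{ and }\zeta\text{ secures no point of }Y\big\}\le\lambda_i^\gamma .$$

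*Proof.* Condition on $\Pi^*$, and let $\zeta_{<n}$ be $\Pi^*$ plus the layers $g_j$ with $j\in I_i$, $j<n$. Put
$$J=\{n:t_i\lambda_i^{2/3}\le2^{-n}\le t_i\lambda_i^{1/3}\}.$$
Then $J\subset I_i$, $|I_i|\le4|J|$, and $|J|\sim\frac13\log_2(1/\lambda_i)$. For $n\in J$, both $2\sigma_1$ and the oscillation of $\Pi^*$ on a ball of radius $2^{-n}$ in $B$ are at most $2^{-n\nu}$.

Call $n\in J$ *promising* if $|\zeta_{<n}-y|\le K2^{-n\nu}$ on some ball $B'\subset B$ of radius $2^{-n}$, for some $y\in Y$. The constant $K$ is chosen next.

*Many indices are promising.* Let $Z_j(x)$ be the $C^1(B(0,4))$ norm of $2^{j\nu}g_j(x+2^{-j}\cdot)$. Take a $t_{i+1}$-net of $B$ with $O(\lambda_i^{-d})$ points. By (D2) and independence, for a large constant $K_0$ we have $\sum_{j\in I_i}Z_j(x)\le K_0|J|$ at all net points, except with probability $e^{-|J|}$.

Suppose this holds, and that $|\zeta(u)-y|\le2\sigma_1$ for some $u\in B$ and $y\in Y$. Let $x$ be the net point nearest to $u$. On a ball $B'\subset B$ of radius $2^{-n}$ containing $u$,
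$$2^{n\nu}|\zeta_{<n}-y|\le2+C\sum_{j\in I_i}2^{-\min(\nu,1-\nu)|j-n|}Z_j(x).$$
The average of the right side over $n\in J$ is bounded by a constant. Let $K$ be twice that constant. Then at least half of $J$ is promising.

*Each promising index gives a chance of success.* Reveal the layers in order. At a promising index $n$, start an *attempt*, with witnesses $B'=B(v,2^{-n})$ and $y$ chosen from the earlier layers. The attempt fails at $n$ unless the event in (1) occurs. It fails at $j\in I_i$, $j>n$, if
$$\sup_{B'}|g_j|>\tfrac18\Lambda(1-2^{-\nu/2})\,2^{-(j+n)\nu/2}.$$
Fix $\Lambda\ge8(K+1)$ so large that, by (D2) and a union bound, this inequality has probability at most $4^{n-j}$. After the first failure, start a new attempt at the next promising index.

If an attempt never fails, then every $h$ within $\sigma_1$ of $\zeta$ satisfies
$$\big|2^{n\nu}(h(v+2^{-n}u)-y)-\Lambda u\big|\le K+1+\Lambda/4+\Lambda/8\le\Lambda/2\qquad(|u|\le1).$$
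So $y$ is secured, by (2).

Put $\Delta=j-n+1$ if the attempt first fails at $j$, and $\Delta=\infty$ otherwise. Given the past, $\mathbb P(\Delta<\infty)\le1-p_\Lambda/2$ and $\mathbb P(\Delta=e)\le4^{1-e}$. Hence $\mathbb E[e^{\vartheta\Delta};\Delta<\infty]\le1$ for some constant $\vartheta>0$. Successive conditioning gives
$$\mathbb E\big[e^{\vartheta\sum\Delta};\ \text{all attempts fail}\big]\le1 .$$
If all attempts fail, $\sum\Delta$ is at least the number of promising indices. The probability in the lemma is therefore at most $e^{-|J|}+e^{-\vartheta|J|/2}$. None of $K_0,K,\Lambda,\vartheta$ depends on $q$, $k$ or $\epsilon$. ∎

We now form a combinatorial multivalued map from a sequence of models. Let $1\le n\le k$, let $\zeta_l\colon D_{i-lq}\to\mathbb R^d$ be continuous for $0\le l<n$, and let $B\subset D_i$ be a standard ball. Put $P_0=B$ and $P_l=D_{i-lq}$ for $l\ge1$.

The vertices at *stage* $l$ are the cubes of the grid $s_l\mathbb Z^d$ that meet $P_l$. There is an edge $Q\to Q'$ from stage $l$ to stage $l+1$ if
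$$\operatorname{dist}(\zeta_l(Q\cap P_l),Q')\le\sigma_{l+1}.$$
A cube is *reachable* if it ends a path starting at stage $0$. A path $Q_0\to\dots\to Q_n$ is *thin* if both of the following hold:

- each $Q_l$ with $l\ge1$ has at most $L=t_{i+1}^{-24d\epsilon}$ reachable predecessors;
- $\zeta_0$ does not secure the center of $Q_1$.

Let $\mathcal N(\zeta_0,\dots,\zeta_{n-1})$ be the number of pairs consisting of a ball $B$ and a thin path.

**Lemma 4.4.** *For large $i$ and all $\zeta_1,\dots,\zeta_{n-1}$,*
$$\int\mathcal N\,d\mu_i(\zeta_0)\le\lambda_i^\gamma\,\lambda_{i-nq}^{-d}\,t_i^{-O(\epsilon)}.$$

*Proof.* There are at most $\lambda_{i-nq}^{-d}t_i^{-O(\epsilon)}$ choices of $B$ and $Q_n$. Fix one. Mark each cube of stages $1,\dots,n-1$ independently with probability $1/(2L)$. Let $Y$ consist of the centers of those stage $1$ cubes that begin a path to $Q_n$ whose cubes before $Q_n$ are all marked. The set $Y$ does not depend on $\zeta_0$.

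Consider the tail $(Q_1,\dots,Q_n)$ of a thin path. With probability at least $(4L)^{-k}$, the cubes $Q_1,\dots,Q_{n-1}$ are marked and all other reachable predecessors of $Q_2,\dots,Q_n$ are unmarked. On this event, backward induction shows that the tail is the only marked path to $Q_n$ from a reachable stage $1$ cube. So these events are disjoint for different tails.

Each of them implies the event in Lemma 4.3. Indeed, the center of $Q_1$ lies in $Y$, is within $2\sigma_1$ of $\zeta_0(B)$, and is not secured. The other points of $Y$ belong to unreachable cubes, so they are not secured either.

Averaging over $\zeta_0$ and the marks, the expected number of tails is at most $(4L)^k\lambda_i^\gamma$. Each tail belongs to at most $L$ thin paths. ∎

## 5 Proof of the Covering Property

With $\gamma$ from Lemma 4.3, choose $q$ so large that $\nu(1+\eta)<\beta$ and
$$\frac{d\eta}{(1-\nu)(1-\nu(1+\eta))}\le\frac\gamma2 .\tag{4}$$
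Then choose an integer $N$ with
$$\frac{\gamma\eta N}{4}\ge\frac d{1-\nu}+\frac{\gamma\eta}2 .\tag{5}$$
At the end we choose $k>2N$ large, and then $\epsilon_0$ small.

Fix a ball $\Omega$ of integer radius, and put $r=t_c$. Call $x_0$ *bad* if (3) fails for it for all $1\le j\le k$, and the unit balls about the points $x_j=g^j(x_0)$, $0\le j\le k$, lie in $\Omega$. It suffices to prove that almost surely there is no bad point for large $c$.

### 5.1 The pattern of a bad orbit

Let $x_0$ be bad, and let $c$ be so large that the almost sure estimates above apply. For $0\le j\le k$ put
$$A_j=g^{-(k-j)}\big(g^k(B(x_0,r))\big).$$
Then $A_j=g^{-1}(A_{j+1})$ and $B(x_0,r)\subset A_0$. Failure of (3) implies $B(x_j,t_{c-1})\not\subset A_j$ for $j\ge1$.

For $c\le a\le c+N$, let $\tau(a)$ be the largest $j\le k$ such that $B(x_e,t_{a-eq})\subset A_e$ for all $0\le e\le j$. Put $i(a)=a-q\tau(a)$. The function $\tau$ is nondecreasing, and $i(a)\ge c$. Thus $\tau(c)=0$ and $\tau\le N/q$.

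Call $a<c+N$ a *seed* if $\tau(a+1)=\tau(a)$. There are at least $N/2$ seeds. For a seed, writing $j=\tau(a)$ and $i=i(a)$, we have
$$B(x_j,t_i)\subset A_j,\qquad B(x_{j+1},t_{i+1-q})\not\subset A_{j+1}.\tag{6}$$

Choose $\epsilon\in\{6^{-e}\epsilon_0:0\le e\le k^2\}$ so that no distance $|x_j-x_{j'}|$ lies in any of the intervals $[t_i^{1-\epsilon},t_i^{1-5\epsilon}]$. This is possible because, for small $\epsilon_0$, the intervals belonging to different pairs $(i,\epsilon)$ are disjoint.

Write $j\sim_ij'$ if $|x_j-x_{j'}|<t_i^{1-\epsilon}$. By the choice of $\epsilon$, this is an equivalence relation at each level that we use. Together with Lemma 2.2(b), the same choice gives
$$j\sim_ij'\quad\Longrightarrow\quad j+1\sim_{i-q}j'+1\qquad(j,j'<k).\tag{7}$$

Two seeds $a<a'$ *collide* if $i(a)=i(a')=i$ and $\tau(a)\sim_i\tau(a')$. We distinguish two cases.

- In the *open case* no seeds collide. Put $a_0=c$ and $a_1=c+N$.
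- In the *closed case* choose colliding seeds $a_0<a_1$ with $a_1-a_0$ minimal. Then $a_1-a_0=qP$, where $P=\tau(a_1)-\tau(a_0)$.

From now on, seeds and non-seeds are taken in $[a_0,a_1)$. In both cases no two of these seeds collide, and $i(a_1)\ge i(a_0)$.

Let $\Sigma$ and $\Sigma'$ be the sums of $\log(1/t_{i(a)})$ over seeds and over non-seeds, respectively. Passing from $a$ to $a+1$ multiplies this logarithm by $1+\eta$ at a seed, and by at most $\nu(1+\eta)$ at a non-seed. Summing the increments gives
$$(1-\nu(1+\eta))\,\Sigma'\le\eta\,\Sigma .\tag{8}$$
Moreover, $\Sigma\ge\frac N2\log(1/r)$ in the open case and $\Sigma\ge\log(1/r)$ in the closed case.

Consider the pairs $(a,j)$ with $a_0\le a\le a_1$ and $\tau(a)\le j\le k$. Assign to $(a,j)$ the level $a-jq$. The *pattern* of the orbit consists of $\epsilon$, $\tau$, $a_0$, $a_1$, the case, and the relations $\sim_i$ at these levels. The number of possible patterns is bounded independently of $c$.

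### 5.2 Addresses

Fix a pattern. An *address* is an array of points $z(a,j)\in t_{a-jq}\mathbb Z^d\cap\Omega$, indexed by these pairs, with two properties.

- Two entries of the same level $i$ are equal if their times $j$ are $\sim_i$-equivalent. Otherwise they are more than $t_i^{1-4\epsilon}$ apart.
- $|z(a+1,j)-z(a,j)|\le t_{a-jq}^{1-2\epsilon}$ whenever both entries are defined.

In the closed case, (7) implies
$$z(a_0,j)=z(a_1,j+P)\qquad(\tau(a_0)\le j\le k-P).\tag{9}$$

For $j<k$, attach to $(a,j)$ the model $\zeta(a,j)=\zeta_{a-jq,\,z(a,j),\,z(a,j+1)}$. By (7), it depends only on the level and on the equivalence class of $j$. Thus an address yields a family $\boldsymbol\zeta$ of models whose index set depends only on the pattern. Lemma 4.2(b) applies to this family.

For a seed $a$, use the level $i(a)$, the length $n=k-\tau(a)$, and the maps $\zeta_l=\zeta(a,\tau(a)+l)$ in the definition of thin paths. Denote the resulting count by $\mathcal N_a(\boldsymbol\zeta)$.

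An address is *consistent* with a family $\boldsymbol\zeta$ if each seed $a$ has a ball and a thin path such that
$$\operatorname{dist}\big(z(a+1,j),\ z(a,j)+Q_{j-\tau(a)}\big)\le t_{a+1-jq}^{1-2\epsilon}\qquad(\tau(a)\le j\le k).\tag{10}$$
This definition makes sense for any family with the right index set, whether or not it comes from the address.

**Lemma 5.1.** *Almost surely, for large $c$, a bad orbit yields an address whose own models are admissible and consistent with it.*

*Proof.* For each level $i$ and each $\sim_i$-class, round one orbit point of the class to $t_i\mathbb Z^d$. This defines $z(a,j)$, with $|z(a,j)-x_j|\le2t_{a-jq}^{1-\epsilon}$. The array is an address by the choice of $\epsilon$. By Lemma 2.2(b), the hypothesis of Lemma 4.2(a) holds for all of its models.

Fix a seed $a$, and put $j=\tau(a)$, $i=i(a)$ and $z_l=z(a,j+l)$. Choose a standard ball $B\subset D_i$ with $x_j\in z_0+B\subset B(x_j,t_i)$. Note that $z_0+B$ is also standard. Choose cubes $Q_l\ni x_{j+l}-z_l$. They form a path by Lemma 4.2(a), and (10) holds. It remains to show that this path is thin.

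By (6) there is $y\in B(x_{j+1},s_1)\setminus A_{j+1}$. For $0\le l<n$,
$$g^l(y)\notin g^{l+1}(z_0+B),\qquad|g^l(y)-x_{j+l+1}|\le s_{l+1}^{1-\epsilon}.$$
The map $h=g(z_0+\cdot)-z_1$ is within $\sigma_1$ of $\zeta_0$, and $h(B)$ omits $y-z_1$. So the center of $Q_1$ is not secured.

Now let $Q_0'\to\dots\to Q_l'\to Q_{l+1}$ be any path from stage $0$. By the definition of edges and Lemma 4.2(a), there are points $w_e\in z_e+Q_e'$ for $e\le l$, with $w_0\in z_0+B$, such that
$$|g(w_e)-w_{e+1}|\le3\sigma_{e+1}\qquad(0\le e\le l),$$
where $w_{l+1}=x_{j+l+1}$. Propagating each of these errors by Lemma 2.2(b) gives $|g^e(w_0)-w_e|\le s_e^{1-5\epsilon}$ for $e\le l+1$.

Consequently $g^l(w_0)$ belongs to the set $E$ of Lemma 4.1, taken for the ball $z_0+B$ and the omitted point $g^l(y)$. The cube $z_l+Q_l'$ is within $s_l^{1-5\epsilon}$ of $E$. So there are at most $Cs_l^{-23d\epsilon}\le L$ possibilities for $Q_l'$. ∎

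### 5.3 The first moment

*Proof of Proposition 3.1.* Fix a pattern. Let $\mathcal E$ be the event that some address has admissible models consistent with it. Let $\mu$ be the product of the measures $\mu_i$ over the index set of $\boldsymbol\zeta$. Apply Lemma 4.2(b) to each address and sum. Since $\mu$ does not depend on the address,
$$\mathbb P(\mathcal E)\le r^{-O(\epsilon)}\int\#\{\text{addresses consistent with }\boldsymbol\zeta\}\,d\mu(\boldsymbol\zeta).\tag{11}$$

To count these addresses, first choose a ball and a thin path for every seed. This can be done in $\prod\mathcal N_a$ ways. Then choose the entries for $j=k,k-1,\dots,\tau(a_0)$ in turn, and for each $j$ in order of increasing $a$. Below, $C_1$ denotes constants that may depend on $q$ and $N$, but not on $k$ or $\epsilon$.

- In the open case, the entries $z(a_0,j)$ contribute a factor $O(r^{-d/(1-\nu)})$.
- In the closed case, (9) determines $z(a_0,j)$ from an earlier choice unless $j>k-P$. Since $P\le N$, these entries contribute $O(r^{-C_1\nu^k})$.
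- If $a$ is a seed, (10) leaves $r^{-O(\epsilon)}$ choices for each $z(a+1,j)$.
- If $a$ is a non-seed, there are $\lambda_{a-jq}^{-d}r^{-O(\epsilon)}$ choices for $z(a+1,j)$. The product over $j$ is at most $\lambda_{i(a)}^{-d/(1-\nu)}r^{-O(\epsilon)}$.

Next we integrate $\prod\mathcal N_a$, taking the seeds in order of decreasing level $i(a)$. The first model $\zeta(a,\tau(a))$ of a seed $a$ occurs in no other remaining factor. Indeed, a remaining factor involves level $i(a)$ only through its own first model, and the seeds do not collide. So Lemma 4.4 applies to each seed in turn, and gives
$$\int\prod\mathcal N_a\,d\mu\le r^{-O(\epsilon)}\prod_{a\text{ seed}}\lambda_{i(a)}^\gamma\lambda_{a-kq}^{-d}\le r^{-O(\epsilon)-C_1\nu^k}e^{-\gamma\eta\Sigma}.$$

Put $R=r^{-d/(1-\nu)}$ in the open case and $R=1$ in the closed case. Combining these bounds with (11), (8) and (4),
$$\mathbb P(\mathcal E)\le r^{-O(\epsilon)-C_1\nu^k}R\,\exp\Big(-\gamma\eta\Sigma+\frac{d\eta}{1-\nu}\Sigma'\Big)\le r^{-O(\epsilon)-C_1\nu^k}R\,e^{-\gamma\eta\Sigma/2}.$$
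By (5) and the lower bounds on $\Sigma$, we have $Re^{-\gamma\eta\Sigma/2}\le r^{\gamma\eta/2}$ in both cases.

Choose $k$ so that $C_1\nu^k\le\gamma\eta/8$. Then choose $\epsilon_0$ so that the term $O(\epsilon)$ is at most $\gamma\eta/8$. We obtain $\mathbb P(\mathcal E)\le t_c^{\gamma\eta/4}$ for large $c$. This is summable over $c$ and over the boundedly many patterns. By Borel–Cantelli and Lemma 5.1, almost surely there is no bad point for large $c$. ∎

## 6 Examples

**Global dynamics.** Suppose that **A** holds with constant mean. Then $\sup_{|x|\le R}|g(x)|=O(\sqrt{\log R})$ almost surely, so every sufficiently large centered cube is an attracting block. Theorem 1.1 then describes all the recurrence of $g$ on $\mathbb R^d$. The number of components has no deterministic bound, since the law of $g$ has full support in the continuous maps on each cube.

**Exact recovery from data.** Let $X$ be a cube, and observe $y_n=g(x_n)$ along a dense sequence in $X$. Let $h$ be the largest distance from a point of $X$ to the inputs observed so far. Divide $X$ into cubes of diameter at most $h$. For each cell $\xi$, choose an input $x_n$ within $h$ of it, and let $\mathcal F(\xi)$ consist of the cells meeting $B(y_n,h^{\nu/2})$.

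On the event $g(X)\subset\operatorname{int}X$, Lemma 2.2 shows that $\mathcal F$ is eventually an outer approximation, with resolution $O(h^{\nu/2})$. By Theorem 1.2, almost surely on this event, the merged Morse graph is exactly that of $g|_X$ from some finite sample size onward.

## 7 Concluding Remarks

Theorems 1.1 and 1.2 hold almost surely under the prior. Hence they also hold under the posterior, for almost every finite set of observations.

Two limitations remain. First, the threshold $\alpha_0$ depends on the path, and we give no test that certifies from data that it has been reached. Second, the proof relies on the growth of small balls from radius $t$ to about $t^\nu$. It therefore does not cover $\nu\ge1$, which includes the smoother kernels used in [3]. Whether sample paths of those processes have finite Morse graphs is not decided here.
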